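\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amssymb,bm,lettrine,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\bm{x}}
\newcommand{\tx}{\widetilde{\bm{x}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ch}{\mathsf{T}}
\newcommand{\Uh}{\mathsf{U}}

\begin{document}

\title[Learning a Kernel from Many Small Tasks]{Learning a Kernel from Many Small Tasks by Residual Alignment: Sharp Per-Task Sample Sizes for Ridge Regression and SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}

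\begin{abstract}
We determine how many samples per task are needed to learn a shared kernel from many tasks, with no assumption on their distributions. Let $\lambda$ be the regularization parameter and $\eps$ the excess risk. Earlier distribution-free guarantees need a number of samples per task that is at least of order $1/\lambda$ and polynomial in $1/\eps$. For kernel ridge regression, we prove that $\Theta(\lambda^{-1/2}\log(1/\eps))$ samples per task are necessary and sufficient. Above this threshold, with $n$ samples per task, the required number of tasks is $\exp(\Theta(\log^2(1/\eps)/(\lambda n)))$ up to polynomial factors, in every input dimension. The algorithm repeatedly solves a least-squares kernel alignment problem over a Wasserstein ball of random feature distributions, with the labels replaced by unbiased estimates of approximate residuals. For support vector machines (SVMs), we prove that no comparable saving exists: at constant accuracy the threshold is $\lambda^{-1+o(1)}$, however many tasks are available.
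\end{abstract}
\maketitle

\section{Introduction}

\lettrine{\textbf{A}}{} kernel is often meant to serve a whole population of prediction tasks. Each user of a service, for instance, may contribute a few labelled examples, and the goal is to find a kernel that will work well for future users. Tasks are then plentiful, while the data within a task are scarce.

The usual approach fits a kernel machine on every task and selects the kernel with the best average fit. If the kernel machine has regularization parameter $\lambda$, its fit can be misleading until the task has about $1/\lambda$ samples. This error is a bias, so averaging over more tasks does not remove it. Aliakbarpour \textit{et al.} \cite{ABBSSU} asked for the least number of samples per task with which a representation can be learned from finitely many tasks. They answered the question for realizable classification by halfspaces over a linear representation. To our knowledge, it has remained open for regularized kernel machines.

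We settle it for the two standard kernel machines. Our starting point is the single-task method of Khuzani, Shen, Shahrampour and Xing \cite{KSSX}. They optimize the distribution of random features over a Wasserstein ball by regressing products of labels on kernel values, and they control the sampling error through duality and a Moreau envelope. Each term of their objective involves only one pair of examples, so different terms can come from different tasks. What remains is to find the right quantity to put in place of the labels, and the number of samples needed to estimate it. Our contributions are as follows:
\begin{itemize}
\item For ridge regression, we give an alignment algorithm that competes with the best kernel in the family using $O(\lambda^{-1/2}\log(1/\eps))$ samples per task. The number of tasks does not depend on the dimension.
\item We prove a matching lower bound on the samples per task. We also show that the exponent in our trade-off between tasks and samples is optimal up to a constant factor.
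\item For SVMs, we prove that $\lambda^{-1+o(1)}$ samples per task are necessary. Thus two losses that both need about $1/\lambda$ samples to learn one task differ quadratically when the goal is to learn the kernel.
\end{itemize}

\subsection{Related works}

The model of randomly drawn tasks is due to Baxter \cite{Baxter}. Distribution-free bounds for learning kernels and norm-constrained representations appear in \cite{Maurer,PB,MPR,DCSP,BHKL}. Each contains a within-task term that persists as the number of tasks $T$ grows. For example, the bound of Denevi \textit{et al.} \cite{DCSP} on the excess transfer risk of ridge regression is of order $1/(\lambda\sqrt n)+1/(\lambda\sqrt T)$ in the worst case, and those authors note that lower bounds would be valuable. Sharper rates are known under distributional or well-specification assumptions \cite{TJJ,MLGK}, which we do not make.

The closest work is \cite{ABBSSU}, whose benchmark, the population risk of the best task-specific predictor, we adopt in regularized form. It shows that $k+2$ samples per task are necessary and sufficient for realizable halfspaces over a $k$-dimensional linear representation. Its agnostic bounds need $\widetilde O(k/\eps^2)$ samples per task. Alon \textit{et al.} \cite{AHMS} characterize the samples per task needed by empirical risk minimizers for finite realizable families, and leave the agnostic case open. The few-sample guarantees of both papers rest on small certificates of non-realizability. Our setting is agnostic and infinite dimensional, and the threshold is governed by polynomial approximation.

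Several ingredients come from elsewhere. Kernel alignment goes back to \cite{CSEK}, and Wasserstein duality is developed in \cite{GK}. Weighting the alignment by dual variables is familiar from single-task kernel learning \cite{Lanckriet,BZZ}, and our outer loop is a form of follow-the-regularized-leader \cite{SS}. Kong and Valiant \cite{KV} estimate the best linear fit for one task from unbiased estimates of polynomials of the covariance. Our variance bound follows the analysis of minibatch Chebyshev recursions by De Sa \textit{et al.} \cite{DeSa}. The lower bound for ridge regression uses moment matching as in \cite{WY}. The lower bound for SVMs adapts the recursive degree amplification of Bun and Thaler \cite{BT}, in the language of bounded indistinguishability \cite{BIVW}, and combines it with butterfly routing of random packets \cite{VB}. We prove the versions of these tools that we need.

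Section \ref{sec:method} formulates the problem and describes the algorithm. Section \ref{sec:main} states the results, and Section \ref{sec:conclusion} discusses their limits. All proofs are in the Appendix.

\section{Kernel learning from many tasks}
\label{sec:method}

\subsection{Distributional optimization for metalearning}

Let $\mathcal X\subset\real^d$ be the input space. As in \cite{RR,KSSX}, a feature map $\varphi$ and a probability measure $\mu$ define the kernel
\[
K_\mu(\x,\tx)\df\int\varphi(\x;\bxi)\varphi(\tx;\bxi)\,\mu(\mathrm d\bxi),
\]
with reproducing kernel Hilbert space $\mathcal H_\mu$. A \emph{task} is a distribution $P$ of examples $z=(\x,y)$. An \emph{environment} is a distribution $Q$ of tasks. For $\lambda\in(0,1]$, define
\begin{equation}
r(\mu,P)\df\min_{f\in\mathcal H_\mu}\Big\{\E_P\,\ell(f(\x),y)+\lambda\|f\|^2_{\mathcal H_\mu}\Big\},\qquad \Risk(\mu)\df\E_{P\sim Q}\,r(\mu,P).
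\end{equation}
We consider the square loss $\ell(f,y)=(f-y)^2$ and the hinge loss $\ell(f,y)=(1-yf)_+$.

\begin{definition}\textsc{(Metalearner)}
Let $\cP$ be a known family of feature distributions. A metalearner observes $n$ i.i.d.\ examples from each of $T$ tasks drawn independently from $Q$, and outputs $\widehat\mu\in\cP$. It is \emph{$\eps$-accurate} if $\E\,\Risk(\widehat\mu)\le\inf_{\mu\in\cP}\Risk(\mu)+\eps$ for every $Q$.
\end{definition}

In the rest of this section the loss is the square loss. Let $A_\mu=A_{\mu,P}$ be the operator on $L^2(P)$ given by $(A_\mu u)(z)=\int K_\mu(\x,\x')u(z')P(\mathrm dz')$, and regard $y$ as an element of $L^2(P)$. Solving the ridge problem gives $r(\mu,P)=\lambda\langle y,(A_\mu+\lambda)^{-1}y\rangle$, or equivalently
\begin{equation}
\label{eq:dual}
r(\mu,P)=\max_{u\in L^2(P)}\Psi(u;\mu),\qquad \Psi(u;\mu)\df2\langle u,y\rangle-\|u\|^2-\lambda^{-1}\langle u,A_\mu u\rangle .
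\end{equation}
The maximizer $u^*=\lambda(A_\mu+\lambda)^{-1}y$ is the residual of the best predictor. Since $\Psi$ is affine in $\mu$, the risk $\Risk$ is convex. Moreover, $\mu$ enters only through $\langle u,A_\mu u\rangle$, the alignment of $K_\mu$ with $u$. To improve a kernel, one should therefore align it with its current residuals.

\subsection{Unbiased sampling of the residuals}

A small sample cannot estimate $u^*$ accurately. However, we only need an estimate with a small bias, because its variance can be averaged out across tasks. Let $\Ch_j$ and $\Uh_j$ be the Chebyshev polynomials of the first and second kind. Define $\kappa\in(0,1)$ by $(\kappa+\kappa^{-1})/2=1+\lambda$, and put
\[
c_0\df\frac{1-\kappa}{1+\kappa},\qquad c_j\df2c_0\kappa^j\quad(j\ge1),\qquad p_L(t)\df\sum_{j=0}^Lc_j\Ch_j(1-t).
\]
Then $\sum_{j\ge0}c_j=1$, and $p_L$ is a truncated expansion of $\lambda/(t+\lambda)$.

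Given $bL+1$ examples from $P$, split them into batches $S_0,\dots,S_{L-1}$ of size $b$ and one test example $z=(\x,y)$. Let $\widehat A_j$ be defined like $A_\mu$, with the empirical measure of $S_j$ in place of $P$. Define functions of an example by
\begin{equation}
\label{eq:recursion}
u_0=y,\qquad u_1=u_0-\widehat A_0u_0,\qquad u_{j+1}=2(u_j-\widehat A_ju_j)-u_{j-1}\quad(1\le j<L).
\end{equation}
The \emph{sampled residual} is the pair $(\x,\rho)$, where $\rho\df\sum_{j=0}^Lc_ju_j(z)$.

\subsection{Proposed metalearner with residual alignment}

Algorithm \ref{alg} extracts two sampled residuals from each task and fits the kernel to their products. The objective \eqref{eq:align} is the least-squares alignment risk of \cite{KSSX}, with residuals in place of labels and with a scaling factor that grows from stage to stage.

\begin{algorithm}[h]
\caption{Metalearning a kernel by residual alignment}
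\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} degree $L$, batch size $b$, step $\delta$, stages $J$, tasks per stage $m$, any $\mu_1\in\cP$.
\For{$s=1,\dots,J$}
\State Take $m$ fresh tasks.
\State For each, run \eqref{eq:recursion} with $K_{\mu_s}$ on two disjoint subsamples, giving $(\x,\rho)$ and $(\tx,\widetilde\rho)$.
\State Let $\mathcal I_s$ be the list of the $m$ triples $(\x,\tx,\rho\widetilde\rho)$.
\State Choose $\mu_{s+1}\in\cP$ that minimizes, up to an additive $\delta^2$,
\begin{equation}
\label{eq:align}
\frac1{sm}\sum_{t=1}^s\ \sum_{(\x,\tx,a)\in\mathcal I_t}\big(\delta s\,a-K_\mu(\x,\tx)\big)^2 .
\end{equation}
\EndFor
\State \textbf{Output:} $\widehat\mu=\frac1J\sum_{s=1}^J\mu_s$.
\end{algorithmic}
\end{algorithm}

\section{Main results: samples per task and number of tasks}
\label{sec:main}

\subsection{Assumptions}

Our assumptions concern only boundedness and the family of kernels:
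\begin{itemize}
\item[$\mathbf{(A.1)}$] $\mathcal X$ is the Euclidean unit ball of $\real^d$. Labels lie in $[-1,1]$ for the square loss and in $\{-1,1\}$ for the hinge loss.
\item[$\mathbf{(A.2)}$] $\varphi(\x;\bxi)=\sigma(\langle\bxi,\x\rangle)$ for a $1$-Lipschitz function $\sigma:\real\to[-1,1]$.
\item[$\mathbf{(A.3)}$] $\cP$ is a nonempty convex subset of a Wasserstein ball $\{\mu:W_2(\mu,\mu_0)\le R\}$, where $R\ge1$ and $\mu_0$ is any probability measure on $\real^d$.
\end{itemize}
Random Fourier features are covered by taking $\sigma=\cos$ and reserving a constant input coordinate for the phase. We write $n^*_{\rm sq}(\lambda,\eps)$ and $n^*_{\rm hinge}(\lambda,\eps)$ for the least $n$ such that every family satisfying $\mathbf{(A.1)}$--$\mathbf{(A.3)}$ has an $\eps$-accurate metalearner for some finite $T$.

\subsection{Consistency of residual alignment}

\begin{theorem}\textsc{(Upper Bound for Ridge Regression)}
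\label{thm:upper}
There are universal constants $c,C>0$ with the following property. Assume $\mathbf{(A.1)}$--$\mathbf{(A.3)}$, let $\lambda,\eps\in(0,1]$, and let
\[
L=\left\lceil\frac{\log(4/\eps)}{2\sqrt\lambda}\right\rceil,\qquad n\ge4L .
\]
Set $b=\lfloor n/(4L)\rfloor$, $V=(1+4/b)^L$, $\delta=c\lambda\eps$, $J=\lceil\delta^{-2}\rceil$ and $m=\lceil(RV/\delta)^2\rceil$. Then Algorithm \ref{alg} is $\eps$-accurate for the square loss. It uses at most $n$ examples from each of
\[
T=Jm\le\frac{CR^2}{(\lambda\eps)^4}\exp\left(\frac{64L^2}{n}\right)
\]
tasks.
\end{theorem}

The proof is in Appendix \ref{app:upper}. The bound involves neither $d$ nor $\mu_0$. When $n$ is of order $\lambda^{-1}\log(4/\eps)$, the number of tasks is polynomial in $R$, $1/\lambda$ and $1/\eps$. Hence the logarithmic dependence of $n$ on the accuracy is available even with polynomially many tasks.

\subsection{Optimality for ridge regression}

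\begin{theorem}\textsc{(Lower Bound for Ridge Regression)}
\label{thm:lower}
There are a universal $\eps_0>0$ and a family satisfying $\mathbf{(A.1)}$--$\mathbf{(A.3)}$, with $d=2$ and $R=1$, such that the following hold for the square loss whenever $\lambda\le1/2$ and $\eps\le\eps_0$.
\begin{itemize}
\item[(\textit{i})] If $n\le\log(1/\eps)/(23\sqrt\lambda)$, then no metalearner is $\eps$-accurate, for any $T$.
\item[(\textit{ii})] If $n\le\log(1/\eps)/(300\lambda)$, then every $\eps$-accurate metalearner has
\[
T\ge\exp\left(\frac{\log^2(1/\eps)}{10^4\,\lambda n}\right).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lower}. Combining the two theorems gives the threshold and the trade-off.

\begin{corollary}
For $\lambda\le1/2$ and $\eps\le\eps_0$,
\[
n^*_{\rm sq}(\lambda,\eps)=\Theta\big(\lambda^{-1/2}\log(1/\eps)\big).
\]
Moreover, if $4L\le n\le\log^2(1/\eps)/(300\lambda\log(1/(\lambda\eps)))$, then the least number of tasks that suffices for all families with $R=1$ satisfies $\log T=\Theta(\log^2(1/\eps)/(\lambda n))$.
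\end{corollary}

Both theorems also hold for the linear kernels $\langle\x,\bm D\tx\rangle$ with $\bm D\succeq0$ and $\operatorname{Tr}\bm D\le1$, which is the family studied in \cite{DCSP}. The upper bound uses only convexity, $|K|\le1$ and Inequality \eqref{eq:gauss} below. For this family, \eqref{eq:gauss} holds with $R=1$ by Cauchy--Schwarz in the Frobenius norm. The tasks in the lower bound see only $D_{11}$ and $D_{22}$, and their risk is nonincreasing in both, so that proof applies for every $d\ge2$. Here \eqref{eq:align} is a finite-dimensional convex program, and the algorithm runs in time polynomial in $d$, $n$ and $T$.

\subsection{Support vector machines}

The recursion \eqref{eq:recursion} is unbiased because the residual is linear in the predictor. The next theorem shows that, for the hinge loss, no other method can recover the saving.

\begin{theorem}\textsc{(Threshold for SVMs)}
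\label{thm:hinge}
For every $\gamma>0$ there is $\lambda_\gamma>0$ such that, for all $\lambda\le\lambda_\gamma$ and $\eps\le1/40$,
\[
\lambda^{-1+\gamma}\le n^*_{\rm hinge}(\lambda,\eps)\le\left\lceil\frac4{\lambda\eps}\right\rceil .
\]
The lower bound holds for the convex hull of two kernels, with $R\le\lambda^{-1/2}$.
\end{theorem}

The upper bound is a standard stability argument. For the lower bound, we hide one bit in a task by several rounds of secret sharing and resampling, so that it has no effect on the law of $\lambda^{-1+\gamma}$ examples. The hinge loss can express logical implications as linear inequalities, and we use this to make the population SVM decode the bit. The proof is in Appendix \ref{app:hinge}.

\section{Conclusions}
\label{sec:conclusion}

Aligning a kernel with sampled residuals learns it from tasks that are much too small to be learned individually. For ridge regression, the resulting number of samples per task is optimal up to a constant factor. For SVMs, every method needs nearly as many samples per task as it takes to fit each task separately.

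Our lower bounds are worst-case over kernel families, and concern metalearners whose output lies in the given convex family. The polynomial factor in Theorem \ref{thm:upper} is not claimed to be optimal, and the dependence of $n^*_{\rm hinge}$ on $\eps$ is left open. Over a full Wasserstein ball our guarantee is statistical: we do not prove that the particle method of \cite{KSSX} solves \eqref{eq:align} efficiently.

\appendix
\section*{Appendix}

\section{Proofs of Main Theoretical Results}

\textbf{Notation}: Logarithms are natural, and $C$ denotes a universal constant that may change between lines. The total variation distance $\mathrm{TV}$ is half the $L^1$ distance. The kernels $K_\mu$ lie in the separable space $C(\mathcal X\times\mathcal X)$, so suprema and approximate minimizers can be taken over a countable subfamily.

We use symmetrization, contraction, the Sudakov--Fernique comparison and Gaussian concentration in their textbook forms \cite{LT}. We also use two classical facts \cite{Rivlin}. If a polynomial $q$ of degree at most $k$ satisfies $|q|\le1$ on $[-1,1]$, then
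\begin{equation}
\label{eq:classical}
|q(1+t)|\le\Ch_k(1+t)\le e^{k\sqrt{2t}}\quad(t\ge0),\qquad \max_{[-1,1]}|q^{(j)}|\le\frac{k^{2j}}{(2j-1)!!}\quad(j\ge1).
\end{equation}

\subsection{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We need three lemmas, which are proved in Appendix \ref{app:aux}. For a given $\mu$ and $P$, write $\bar u\df p_L(A_\mu)y$.

\begin{lemma}\textsc{(Approximate Subgradient)}
\label{lem:bias}
We have $\|\bar u\|\le1$, and for every $\mu'$,
\[
r(\mu,P)-r(\mu',P)\le e^{-2L\sqrt\lambda}+\lambda^{-1}\langle\bar u,(A_{\mu'}-A_\mu)\bar u\rangle .
\]
\end{lemma}

\begin{lemma}\textsc{(Moments of the Sampled Residual)}
\label{lem:variance}
For fixed $\mu$ and $P$, we have $\E[\rho\mid z]=\bar u(z)$ and $\E\rho^2\le(1+4/b)^L$.
\end{lemma}

\begin{lemma}\textsc{(Uniform Convergence of Alignments)}
\label{lem:uniform}
Let $(\x_i,\tx_i,a_i)_{i\le N}$ be i.i.d.\ copies of $(\x,\tx,a)\in\mathcal X\times\mathcal X\times\real$, with $\E a^2\le V^2$. Then
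\begin{align*}
\E\sup_{\mu\in\cP}\Big|\frac1N\sum_ia_iK_\mu(\x_i,\tx_i)-\E\,aK_\mu(\x,\tx)\Big|&\le\frac{CRV}{\sqrt N},\\
\E\sup_{\mu\in\cP}\Big|\frac1N\sum_iK_\mu(\x_i,\tx_i)^2-\E K_\mu(\x,\tx)^2\Big|&\le\frac{CR}{\sqrt N}.
\end{align*}
\end{lemma}

The algorithm uses $2(bL+1)\le4bL\le n$ examples per task. Since $b\ge n/(8L)$, we have $V^2\le\exp(64L^2/n)$, which gives the bound on $T$. It remains to prove accuracy.

\medskip
\textbf{Step 1: Linearization.} Let $M$ be the law of two inputs drawn from the same random task. In this proof, $\langle\cdot,\cdot\rangle_M$ and $\|\cdot\|_M$ refer to $L^2(M)$. Condition on the stages before $s$, and put $g_s(\x,\tx)\df\E[\rho\widetilde\rho\mid\x,\tx]$ for a task of stage $s$. Given $P$, the two subsamples are independent. Lemma \ref{lem:variance} therefore gives
\[
\E[\rho\widetilde\rho\mid P,z,\widetilde z]=\bar u(z)\bar u(\widetilde z),\qquad \E(\rho\widetilde\rho)^2\le V^2,
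\]
where $\bar u$ is formed from $\mu_s$ and $P$. It follows that $\langle g_s,K_\mu\rangle_M=\E_Q\langle\bar u,A_\mu\bar u\rangle$. By Jensen's inequality, $\|g_s\|_M^2\le\E_Q\|\bar u\|^4\le1$. Averaging Lemma \ref{lem:bias} over $P$ gives, for all $\mu\in\cP$,
\begin{equation}
\label{eq:linear}
\Risk(\mu_s)-\Risk(\mu)\le\eps/4+\lambda^{-1}\langle g_s,K_\mu-K_{\mu_s}\rangle_M .
\end{equation}

\medskip
\textbf{Step 2: Sampling errors.} Define
\begin{gather*}
G_s(\mu)\df\frac1m\sum_{(\x,\tx,a)\in\mathcal I_s}aK_\mu(\x,\tx),\qquad \Delta_s\df\sup_{\mu\in\cP}|G_s(\mu)-\langle g_s,K_\mu\rangle_M|,\\
F_s(\mu)\df\|K_\mu\|_M^2-2\delta\sum_{t\le s}G_t(\mu),\qquad F_s^*\df\inf_{\cP}F_s,\qquad \eta_s\df F_{s-1}(\mu_s)-F^*_{s-1}.
\end{gather*}
Applying Lemma \ref{lem:uniform} conditionally on the past gives $\E\Delta_s\le CRV/\sqrt m\le C\delta$.

Up to a term that does not depend on $\mu$, the objective \eqref{eq:align} is $F_s(\mu)$ with $\|K_\mu\|_M^2$ replaced by its empirical average over $sm$ input pairs. These pairs are i.i.d.\ with law $M$, because the choice of test examples does not depend on the iterates. The second part of Lemma \ref{lem:uniform} gives $\E\eta_{s+1}\le\delta^2+C\delta/\sqrt s$. Also $\eta_1\le1$. Taking $c\le1$, we have $J\le2\delta^{-2}$, and hence $\E\sum_{s\le J}\eta_s\le C$.

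\medskip
\textbf{Step 3: Regret.} For $\mu\in\cP$, put $D_s=\|K_\mu-K_{\mu_s}\|_M$. The parallelogram identity gives
\[
F_{s-1}(\mu)+F_{s-1}(\mu_s)=2F_{s-1}\big(\tfrac12(\mu+\mu_s)\big)+\tfrac12D_s^2 .
\]
Since $\cP$ is convex, this implies $F_{s-1}(\mu)\ge F^*_{s-1}-\eta_s+D_s^2/2$. In addition, $G_s(\mu)\le\langle g_s,K_{\mu_s}\rangle_M+D_s+\Delta_s$. Using $D_s^2/2-2\delta D_s\ge-2\delta^2$, we obtain
\[
F_s^*\ge F^*_{s-1}-\eta_s-2\delta\langle g_s,K_{\mu_s}\rangle_M-2\delta^2-2\delta\Delta_s .
\]
Sum over $s$, and use $F_0^*\ge0$ together with
\[
F_J^*\le F_J(\mu)\le1-2\delta\sum_s\langle g_s,K_\mu\rangle_M+2\delta\sum_s\Delta_s .
\]
This yields
\[
\frac1J\sum_{s=1}^J\langle g_s,K_\mu-K_{\mu_s}\rangle_M\le\frac{1+\sum_s\eta_s}{2\delta J}+\delta+\frac2J\sum_s\Delta_s .
\]
By Step 2, the right side has expectation at most $C\delta$. Convexity of $\Risk$ and \eqref{eq:linear} now give $\E\Risk(\widehat\mu)-\Risk(\mu)\le\eps/4+C\delta/\lambda$. This is at most $\eps$ when $c$ is small enough. \hfill$\square$

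\subsection{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{lemma}\textsc{(Moment Matching)}
\label{lem:moments}
For every real $U\ge1$ and integer $j\ge0$, there are probability measures $\nu_1,\nu_2$ on $[0,U]$ whose moments agree up to order $j$, and which satisfy
\[
\Gamma\df\int\frac{(\nu_1-\nu_2)(\mathrm du)}{(u+3)^2}\ge\frac{e^{-16}}8\,e^{-4j/\sqrt U}.
\]
\end{lemma}

\textbf{Step 1: The two environments.} Let $\sigma(t)=\max\{-1,\min\{1,t\}\}$ and $\mu_0=\delta_{\bm0}$. Let $\cP$ consist of the mixtures $\theta\delta_{\bm e_1}+(1-\theta)\delta_{\bm e_2}$ of two point masses, for $\theta\in[0,1]$. The corresponding kernel is $\theta x_1\widetilde x_1+(1-\theta)x_2\widetilde x_2$.

For $i\in\{1,2\}$ and $0\le u\le1/(2\lambda)$, let the task $P_{i,u}$ put mass $1/2$ on $(\sqrt{2\lambda}\,\bm e_i,1)$, mass $\lambda u$ on $(\bm e_i,0)$, and the remaining mass on $(\bm0,0)$. If coordinate $i$ has weight $\theta$ in the kernel, the risk of this task is
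\[
\min_w\Big\{\tfrac12(\sqrt{2\lambda}\,w-1)^2+\lambda uw^2+\frac\lambda\theta w^2\Big\}=\frac12-\frac12h(\theta,u),\qquad h(\theta,u)\df\frac\theta{1+\theta(1+u)} .
\]
Take $\nu_1,\nu_2$ from Lemma \ref{lem:moments}, with $U\le1/(2\lambda)$ and $j$ chosen below. The environment $Q$ picks $i$ uniformly and then $u\sim\nu_i$. The environment $Q'$ exchanges $\nu_1$ and $\nu_2$.

\medskip
\textbf{Step 2: The cost of confusing them.} Under $Q$,
\[
\Risk(\theta)=\tfrac12-\tfrac14\E_{\nu_1}h(\theta,u)-\tfrac14\E_{\nu_2}h(1-\theta,u).
\]
Since $\partial_\theta h(1/2,u)=4/(u+3)^2$, we have $\Risk'(1/2)=-\Gamma$, where $0<\Gamma\le1/9$. With $t=\theta(1+u)$, we have $|\partial_\theta^2h|=(2/\theta)\,t/(1+t)^3\le2$ for $\theta\ge1/4$. Thus $\Risk''\le1$ on $[1/4,3/4]$, and $\Risk(1/2+\Gamma)\le\Risk(1/2)-\Gamma^2/2$.

By convexity, every $\theta\le1/2$ has excess risk at least $\Gamma^2/2$ under $Q$. By symmetry, the same holds for every $\theta\ge1/2$ under $Q'$. If the two laws of the full data set are within total variation $1/2$, then any metalearner has expected excess risk at least $\Gamma^2/8$ under one of them. Write $\Lambda=\log(1/\eps)$. If
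\begin{equation}
\label{eq:jU}
j/\sqrt U\le\Lambda/16,
\end{equation}
then $\Gamma^2/8\ge e^{-32}\sqrt\eps/512>\eps$, provided that $\eps_0$ is small enough.

\medskip
\textbf{Step 3: The law of the data.} We have $P_{i,u}=P_{i,0}+\lambda u\,\tau_i$, where $\tau_i$ is a signed measure of $L^1$ norm $2$. Expand $P_{i,u}^{\otimes n}$ in powers of $u$. The terms of degree at most $j$ have the same mean under $\nu_1$ and $\nu_2$. The $L^1$ distance between the two laws of the sample from one task is therefore at most
\begin{equation}
\label{eq:L1}
\sum_{k=j+1}^n\binom nk(2\lambda U)^k\le\sum_{k=j+1}^n\Big(\frac{2en\lambda U}k\Big)^k .
\end{equation}
For (\textit{i}), take $j=n$ and $U=1/(2\lambda)$. Then \eqref{eq:jU} holds and the two laws coincide.

For (\textit{ii}), we may assume $n>\Lambda/(23\sqrt\lambda)$ and $\Lambda\ge10$. Take
\[
j=\Big\lfloor\frac{\Lambda^2}{3000\lambda n}\Big\rfloor,\qquad U=\frac j{11\lambda n}.
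\]
The hypothesis $\lambda n\le\Lambda/300$ gives $j\ge\Lambda^2/(6000\lambda n)\ge15\lambda n$, so $U\ge1$. The lower bound on $n$ gives $j<n$, so $U\le1/(2\lambda)$. Also $j/\sqrt U=\sqrt{11j\lambda n}\le\Lambda/16$. Since $2e/11<1/2$, the sum \eqref{eq:L1} is at most $2^{-j}$. The laws of the full data set are thus within total variation $T2^{-j-1}$. Accuracy forces $T>2^j\ge\exp(\Lambda^2/(10^4\lambda n))$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:hinge}}
\label{app:hinge}

\noindent\textbf{Upper bound.} Let $\widehat P$ be the empirical measure of $n$ examples from $P$. Clearly $\E\,r(\mu,\widehat P)\le r(\mu,P)$. For a convex $1$-Lipschitz loss with regularizer $\lambda\|f\|^2$, the regularized empirical minimizer has expected generalization gap at most $2/(\lambda n)$ \cite[Corollary 13.6]{SSBD}. Hence $r(\mu,P)\le\E\,r(\mu,\widehat P)+2/(\lambda n)$.

The dual formula
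\[
r(\mu,\widehat P)=\max_{\bm a\in[0,1]^n}\Big\{\frac1n\sum_ia_i-\frac1{4\lambda n^2}\sum_{i,j}a_ia_jy_iy_jK_\mu(\x_i,\x_j)\Big\}
\]
shows that $r(\mu,\widehat P)\in[0,1]$ is Lipschitz in $K_\mu$ for the supremum norm. A Wasserstein ball on $\real^d$ is tight, so the kernels are equicontinuous and form a totally bounded set. The average of $r(\mu,\widehat P)$ over $T$ tasks therefore converges to its mean uniformly in $\mu$. An approximate minimizer of this average has expected excess risk at most $2/(\lambda n)+o(1)$ as $T\to\infty$, which proves the upper bound.

\medskip
\noindent\textbf{Lower bound.} Fix integers $D,H\ge2$ such that
\begin{equation}
\label{eq:DH}
\frac{D-1}{D+9}\big(1-(3/4)^H\big)>1-\gamma,
\end{equation}
and set $B=\lfloor\lambda^{-1/(D+9)}\rfloor$. All asymptotics below are for $B\to\infty$ with $D$ and $H$ fixed.

\medskip
\textbf{Step 1: Hiding one bit.} A \emph{sharing} of a string $\bm a\in\Z_B^N$ is an array $\bm s$ in which the $s_{i,1}$ are independent and uniform on $\Z_B$, and $s_{i,2}=a_i-s_{i,1}$. A \emph{position} is a pair $p\in[N]\times\{1,2\}$. An \emph{item} is a position together with a value in $\Z_B$. Let $\pi_{\bm s}$ be the uniform distribution on the $2N$ items $(p,s_p)$. Two laws on strings are \emph{$k$-indistinguishable} if their marginals agree on every set of at most $k$ coordinates.

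\begin{lemma}\textsc{(Amplification)}
\label{lem:amplify}
Let $\mathcal D_0,\mathcal D_1$ be $k$-indistinguishable laws on $\Z_B^N$. Let $\Pi^\circ_\beta$ be the law of $\pi_{\bm s}$ when $\bm s$ is a sharing of $\bm a\sim\mathcal D_\beta$. For $\eta\in(0,1/2]$, put
\[
k'=\Big\lfloor\frac{\sqrt\eta}{10}(k+1)^{3/4}N^{1/4}\Big\rfloor .
\]
Then there are laws $\Pi_0,\Pi_1$ on the simplex of distributions over items such that $\mathrm{TV}(\Pi_\beta,\Pi_\beta^\circ)\le2\eta$, and every polynomial of degree at most $k'$ has the same mean under $\Pi_0$ and $\Pi_1$.
\end{lemma}

For $\beta\in\{0,1\}$, define the \emph{ideal process} as follows. Let $N_0=B^{D-1}$ and $\bm a^0=(\beta,\dots,\beta)\in\Z_B^{N_0}$. For $t=0,\dots,H-1$, let $\bm s^t$ be a sharing of $\bm a^t$. If $t\le H-2$, draw $E_t=N_t\lceil\log B\rceil$ independent items from $\pi_{\bm s^t}$, called \emph{packets}. Write each packet as $D+1$ digits in base $B$. The first $D$ digits give its position, numbered in $\{0,\dots,2N_t-1\}$, with the least significant digit first. The last digit is its value. The concatenation of these words is $\bm a^{t+1}$, which has length $N_{t+1}=(D+1)E_t$.

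All $N_t$ and $E_t$ are $B^{D-1+o(1)}$, so $2N_t\le B^D$ and $E_t\le B^D$ for large $B$. Since $B^{D-1}$ divides $N_t$, the first $D-1$ digits of a packet are independent and uniform.

We apply Lemma \ref{lem:amplify} $H$ times, with $\eta=1/\log B$, starting from the two constant strings and $k_0=0$. Between applications, we form the next pair of string laws by drawing $\pi\sim\Pi_\beta$ and then drawing the packets from $\pi$. Any $k'$ coordinates of the new string involve at most $k'$ packets, whose joint law is a polynomial in $\pi$ of degree at most $k'$. The new laws are therefore $k'$-indistinguishable. The successive degrees satisfy $k_{t+1}+1\ge(\sqrt\eta/10)(k_t+1)^{3/4}N_0^{1/4}$. By \eqref{eq:DH},
\begin{equation}
\label{eq:kH}
k_H\ge N_0^{1-(3/4)^H-o(1)}\ge\lambda^{-1+\gamma}
\end{equation}
for large $B$. From now on, $\Pi_0$ and $\Pi_1$ denote the final pair. They agree on polynomials of degree at most $k_H$. Randomized maps do not increase total variation, so $\Pi_\beta$ is within $2H\eta=o(1)$ of the law of $\pi_{\bm s^{H-1}}$ in the ideal process.

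\medskip
\textbf{Step 2: Decoding by linear inequalities.} We build a fixed system of variables and clauses. For $0\le t\le H-1$, it has a \emph{symbol variable} $[a^t_i=v]$ and a \emph{share variable} $[s^t_p=v]$ for every coordinate $i$, position $p$ and value $v$.

For each $t\le H-2$, we add a network that routes packets to their positions. A \emph{node} at stage $j\in\{0,\dots,D\}$ consists of a word of $j$ digits and a residue modulo $B^{D-j}$. The packet with index $e\in\{0,\dots,E_t-1\}$ visits, at stage $j$, the node formed by its first $j$ digits and by $e\bmod B^{D-j}$. For a node $\omega$ at stage $j<D$ and a digit $v$, let $\omega v$ be the node obtained by appending $v$ and reducing the residue modulo $B^{D-j-1}$.

For a node $\omega$ at stage $j$, an index $l\in\{j+1,\dots,D+1\}$ and a digit $v$, there is a variable $[\omega,l,v]$. Its intended meaning is that a packet at $\omega$ has $l$-th digit $v$. At stage $0$, the variables of node $e<E_t$ are identified with the symbol variables of $\bm a^{t+1}$ for the digits of packet $e$. At stage $D$, the variables of the node that spells position $p$ are identified with the share variables $[s^t_p=v]$.

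The \emph{fixed clauses} are
\begin{align*}
&[\omega,j+1,v]\wedge[\omega,l,v']\ \Rightarrow\ [\omega v,l,v']&&(\omega\text{ at stage }j<D,\ l>j+1),\\
&[s^t_{i,1}=v]\wedge[s^t_{i,2}=v']\ \Rightarrow\ [a^t_i=v+v']&&(0\le t\le H-1),\\
&[a^0_i=1]\ \Rightarrow\ \text{false}.
\end{align*}
We call them routing rules, addition rules and goals, respectively. There are $O(B^{D+2})$ fixed clauses and $O(B^{D+1})$ variables. In addition, each item $(p,v)$ of the last round has a \emph{fact}, which asserts $[s^{H-1}_p=v]$.

Let $\bm w$ have one real coordinate for each variable, and one more coordinate $w_*$. Associate a linear form $\psi_c$ with each clause $c$. For a rule $X\wedge Y\Rightarrow Z$ it is $w_X+w_Y-w_Z-w_*$. For a goal on $X$ it is $w_X$. For a fact asserting $X$ it is $w_*-w_X$. Given a distribution $\pi$ on the items of the last round, put
\[
\Phi_\pi(\bm w)\df\sum_{c\text{ fixed}}\psi_c(\bm w)_++2N_{H-1}\sum_{c\text{ fact}}\pi(c)\,\psi_c(\bm w)_+ .
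\]
In the ideal process, each true fact has weight one in this sum.

\begin{lemma}\textsc{(Decoding)}
\label{lem:decode}
Let $C_1=2^{H(D+1)+1}$. With probability $1-o(1)$ over $\pi\sim\Pi_\beta$, the following holds.
\begin{itemize}
\item[(\textit{i})] If $\beta=1$, then $\Phi_\pi(\bm w)\ge N_0(w_*)_+/(2C_1)$ for every $\bm w$.
\item[(\textit{ii})] If $\beta=0$, there is a $\{0,1\}$-valued $\bm w$ with $w_*=1$, with at most $B^D$ ones, and with $\Phi_\pi(\bm w)\le N_0B^{-1/2}$.
\end{itemize}
\end{lemma}

\textbf{Step 3: From clauses to examples.} Let $d_0$ be the dimension of $\bm w$, and let $W=2C_1B^4$. For a linear predictor $\bm v\in\real^{d_0}$, set $w_*=\sqrt{8\lambda}\,v_*$ and $w_X=v_X/(4W)$. Define the input $\x_c$ of a clause by $\langle\bm v,\x_c\rangle=-W\psi_c(\bm w)$, and the input $\x_*$ by $\langle\bm v,\x_*\rangle=w_*$. Since $\lambda\le B^{-D-9}$, all these inputs have $\ell_1$ norm at most $3/4+W\sqrt{8\lambda}\le1$ for large $B$.

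The task $P_\pi$ puts mass $B^{-D-3}$ on $\x_c$ for each fixed clause, and mass $2N_{H-1}\pi(c)B^{-D-3}$ on $\x_c$ for each fact. These masses sum to $O(1/B)$, and the rest goes to $\x_*$. All labels are $+1$. (Multiplying each input and its label by a common random sign would balance the labels without changing anything below.) Note that $P_\pi$ is affine in $\pi$.

Let $r_\theta(\pi)$ be the hinge risk of $P_\pi$ for the kernel $\theta\langle\x,\tx\rangle$. The zero predictor shows that $r_\theta(\pi)\le1$, with equality when $\theta=0$. For $\theta>0$, the regularizer is
\[
\frac\lambda\theta\|\bm v\|_2^2=\frac1\theta\Big(\frac{w_*^2}8+16W^2\lambda\sum_Xw_X^2\Big).
\]
Since $W\psi_+\le(1+W\psi)_+\le1+W\psi_+$, the expected hinge loss lies between
\[
(1-o(1))(1-w_*)_++\frac{2C_1}{N_0}\Phi_\pi(\bm w)\quad\text{and}\quad(1-w_*)_++\frac{2C_1}{N_0}\Phi_\pi(\bm w)+o(1).
\]
We draw three consequences for large $B$.
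\begin{itemize}
\item For every $\pi$ and $\theta\le1/2$, we have $r_\theta(\pi)\ge\min_t\{\frac12(1-t)_++t^2/4\}=1/4$.
\item In case (\textit{i}) of Lemma \ref{lem:decode}, we have $r_\theta(\pi)\ge1-o(1)$ for every $\theta$.
\item In case (\textit{ii}), we have $r_1(\pi)\le1/8+o(1)$, because $16W^2\lambda B^D=O(1/B)$.
\end{itemize}

\medskip
\textbf{Step 4: The two environments.} Let $d=2d_0$, and split the coordinates into two blocks of size $d_0$. Take $\sigma$ as in Appendix \ref{app:lower}. Let $\mu^{(i)}$ have independent uniform signs in block $i$ and zeros in the other block. Let $\cP=\{\theta\mu^{(1)}+(1-\theta)\mu^{(2)}:\theta\in[0,1]\}$. This family lies within $W_2$ distance $\sqrt{d_0}\le\lambda^{-1/2}$ of the point mass at $\bm0$. On inputs of $\ell_1$ norm at most one, the clipping in $\sigma$ is inactive. The kernel is then linear, with weight $\theta$ on the first block and $1-\theta$ on the second.

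The environment $Q$ picks a block uniformly and places $P_\pi$ in it, with $\pi\sim\Pi_0$ for the first block and $\pi\sim\Pi_1$ for the second. The environment $Q'$ exchanges $\Pi_0$ and $\Pi_1$. Under $Q$, Step 3 gives
\[
\Risk(1)\le\tfrac1{16}+\tfrac12+o(1),\qquad \Risk(\theta)\ge\tfrac18+\tfrac12-o(1)\quad(\theta\le1/2).
\]
Thus every $\theta\le1/2$ has excess risk at least $1/16-o(1)$ under $Q$. By symmetry, the same holds for every $\theta\ge1/2$ under $Q'$.

If $n\le k_H$, the entries of $P_\pi^{\otimes n}$ are polynomials in $\pi$ of degree at most $k_H$. The data then have exactly the same law under $Q$ and $Q'$, for every $T$. One of the events $\{\widehat\theta\le1/2\}$ and $\{\widehat\theta\ge1/2\}$ has probability at least $1/2$. The expected excess risk in the corresponding environment is at least $1/32-o(1)>1/40$. Together with \eqref{eq:kH}, this proves the lower bound. \hfill$\square$

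\section{Proofs of Auxiliary Results}
\label{app:aux}

\subsection{Proof of Lemma \ref{lem:bias}}

Since $K_\mu(\x,\x)\le1$, we have $0\preceq A_\mu\preceq I$. Also $|p_L|\le\sum_jc_j=1$ on $[0,1]$, so $\|\bar u\|\le1$.

Write $t=1-\cos\phi$. The definition of $\kappa$ gives $(1-\kappa)^2=2\kappa\lambda$ and $|1-\kappa e^{i\phi}|^2=2\kappa(t+\lambda)$. Summing the geometric series gives $\sum_{j\ge0}c_j\cos(j\phi)=\lambda/(t+\lambda)$. For the tail, it gives
\[
\Big(\frac\lambda{t+\lambda}-p_L(t)\Big)^2\le\frac{4c_0^2\kappa^{2L+2}}{|1-\kappa e^{i\phi}|^2}=\frac{4\kappa^2}{(1+\kappa)^2}\cdot\frac{\kappa^{2L}\lambda}{t+\lambda}\le\frac{\kappa^{2L}\lambda}{t+\lambda}.
\]
By \eqref{eq:dual} and the spectral theorem,
\[
r(\mu,P)-\Psi(\bar u;\mu)=\big\langle\bar u-u^*,(I+A_\mu/\lambda)(\bar u-u^*)\big\rangle\le\kappa^{2L}.
\]
For $\lambda\le1$ we have $\cosh\sqrt\lambda\le1+\lambda$, so $\kappa\le e^{-\sqrt\lambda}$. The claim follows from
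\[
r(\mu',P)\ge\Psi(\bar u;\mu')=\Psi(\bar u;\mu)-\lambda^{-1}\langle\bar u,(A_{\mu'}-A_\mu)\bar u\rangle .
\]
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:variance}}

Write $A=A_\mu=\iota\iota^*$, where $\iota:\mathcal H_\mu\to L^2(P)$ is the natural map. Then $(\widehat A_s-A)u_s=\iota h_s$, where
\[
h_s\df\frac1b\sum_{z'\in S_s}u_s(z')K_\mu(\cdot,\x')-\int u_s(z')K_\mu(\cdot,\x')\,P(\mathrm dz').
\]
The function $u_s$ depends only on the batches before $S_s$. Given those batches, $h_s$ has mean zero, and $\|h_s\|^2_{\mathcal H_\mu}$ has mean at most $\|u_s\|^2/b$.

Both kinds of Chebyshev polynomials satisfy the recurrence $q_{j+1}(t)=2tq_j(t)-q_{j-1}(t)$. Induction on \eqref{eq:recursion} therefore gives
\begin{equation}
\label{eq:duhamel}
u_j=\Ch_j(I-A)y-\sum_{s<j}\alpha_s\,\Uh_{j-1-s}(I-A)\,\iota h_s,
\end{equation}
where $\alpha_0=1$ and $\alpha_s=2$ for $s\ge1$. Hence $\E u_j=\Ch_j(I-A)y$. The test example is independent of the batches, so $\E[\rho\mid z]=\bar u(z)$.

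For $t=1-\cos\phi\in[0,1]$, we have $t\le\sin^2\phi$, and so $t\,\Uh_k(1-t)^2\le\sin^2((k+1)\phi)\le1$. Therefore
\[
\|\Uh_k(I-A)\,\iota\|^2=\|\Uh_k(I-A)^2A\|\le1\qquad\text{for every }k .
\]
The terms of the sum in \eqref{eq:duhamel} are martingale differences in $L^2(P)$. It follows that
\[
\E\|u_j\|^2\le1+\frac4b\sum_{s<j}\E\|u_s\|^2,
\]
and by induction $\E\|u_j\|^2\le(1+4/b)^j$. The weights $c_j$ are nonnegative and sum to at most one. Hence $\E\rho^2=\E\|\sum_{j\le L}c_ju_j\|^2\le(1+4/b)^L$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:uniform}}

Fix the triples, and let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussians. We claim that
\begin{equation}
\label{eq:gauss}
\E\sup_{\mu\in\cP}\Big|\sum_i\zeta_ia_iK_\mu(\x_i,\tx_i)\Big|\le CR\|\bm a\|_2 .
\end{equation}
The first assertion then follows by symmetrization, the comparison of Rademacher and Gaussian averages, and $\E\|\bm a\|_2\le V\sqrt N$. The second follows by taking $a_i=1$ and applying contraction to the map $t\mapsto t^2$ on $[-1,1]$.

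To prove \eqref{eq:gauss}, we pass to a Moreau envelope, following the idea of \cite{KSSX}. Normalize $\|\bm a\|_2=1$, and put $Z(\bxi)=\sum_i\zeta_ia_i\varphi(\x_i;\bxi)\varphi(\tx_i;\bxi)$. For any $\mu$ in the Wasserstein ball, integrating against an optimal coupling of $\mu_0$ and $\mu$ gives
\begin{equation}
\label{eq:moreau}
\int Z\,\mathrm d(\mu-\mu_0)\le R+\int\sup_{\bm v\in\real^d}\Big\{Z(\bxi+\bm v)-Z(\bxi)-\frac{\|\bm v\|_2^2}R\Big\}\,\mu_0(\mathrm d\bxi).
\end{equation}
The right side is nonnegative, and its expectation can be bounded for one $\bxi$ at a time.

Fix $\bxi$ and let $Y_t=\sup_{\|\bm v\|_2\le t}\{Z(\bxi+\bm v)-Z(\bxi)\}\ge0$. By $\mathbf{(A.2)}$,
\[
\E\big(Z(\bxi+\bm v)-Z(\bxi+\bm v')\big)^2\le2\sum_ia_i^2\big(\langle\bm v-\bm v',\x_i\rangle^2+\langle\bm v-\bm v',\tx_i\rangle^2\big).
\]
The right side is the increment variance of the linear process $\sqrt2\sum_ia_i\langle\bm v,\zeta_i'\x_i+\zeta_i''\tx_i\rangle$, where $\zeta_i',\zeta_i''$ are independent standard Gaussians. The Sudakov--Fernique comparison gives $\E Y_t\le2t$. Moreover, $Y_t$ is a $2t$-Lipschitz function of $(\zeta_i)$, so Gaussian concentration gives $\E Y_t^3\le Ct^3$.

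Split $\real^d$ into the ball of radius $R$ and dyadic shells. Using $(y-t)_+\le y^3/t^2$ for $y\ge0$, the supremum in \eqref{eq:moreau} has expectation at most
\[
\E Y_R+\sum_{j\ge0}\E\big(Y_{2^{j+1}R}-4^jR\big)_+\le2R+C\sum_{j\ge0}\frac{8^{j+1}R^3}{16^jR^2}\le CR .
\]
The same argument applies to $-Z$. Finally, $\E|\int Z\,\mathrm d\mu_0|\le1\le R$, which proves \eqref{eq:gauss}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:moments}}

Let $q$ be a best uniform approximation of $(u+3)^{-2}$ on $[0,U]$ by a polynomial of degree at most $j$, and let $E$ be its error. By the Hahn--Banach and Riesz theorems, there is a signed measure of norm one that annihilates these polynomials and integrates $(u+3)^{-2}$ to $E$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_1$ and $\nu_2$, with $\Gamma=2E$.

To bound $E$, let $k=\lceil\sqrt U\rceil\le2\sqrt U$, and consider the polynomial
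\[
w(u)=\frac{U\,(1-\Ch_k(1-2u/U))}{2k^2u},
\]
which has degree $k-1$. Since $|\Ch_k|\le1$ and $|\Ch_k'|\le k^2$ on $[-1,1]$, we have $0\le w(u)\le\min\{1,1/u\}\le4/(u+3)$ on $[0,U]$. Since $\Ch_k(1+t)\ge1+k^2t$ for $t\ge0$, we have $w(-3)\ge1$.

The polynomial $(1-(u+3)^2q(u))\,w(u)^2$ has degree at most $j+2k$. It is bounded by $16E$ in absolute value on $[0,U]$, and it is at least $1$ at $u=-3$. The first inequality in \eqref{eq:classical} gives
\[
1\le16E\exp\big((j+2k)\sqrt{12/U}\big)\le16E\exp\big(4j/\sqrt U+16\big).
\]
\hfill$\square$

\subsection{Proof of Lemma \ref{lem:amplify}}

Let $F$ be a polynomial of degree at most $k'$ with $|F|\le1$ on the simplex. Let $\bar\pi$ be the uniform distribution on all items. Write $F(\bar\pi+h)=\sum_jF_j(h,\dots,h)$, where $F_j$ is a symmetric $j$-linear form on signed measures of total mass zero.

For any distribution $\pi$, the polynomial $t\mapsto F(\bar\pi+t(\pi-\bar\pi))$ is bounded by one on $[0,1]$. The second inequality in \eqref{eq:classical} gives, for $j\ge1$,
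\[
|F_j(\pi-\bar\pi,\dots,\pi-\bar\pi)|\le\frac{(2k')^{2j}}{(2j)!}\le\Big(\frac{ek'}j\Big)^{2j}.
\]
Now use the polarization identity
\[
j!\,F_j(h_1,\dots,h_j)=\sum_{I\subseteq[j]}(-1)^{j-|I|}F_j(h_I,\dots,h_I),\qquad h_I=\sum_{l\in I}h_l .
\]
If each $h_l$ has the form $\pi_l-\bar\pi$, then so does $h_I/|I|$ for nonempty $I$. Since $j^j/j!\le e^j$, we get $|F_j(h_1,\dots,h_j)|\le(2e^3k'^2/j^2)^j$. By multilinearity, whenever each $h_l$ is a difference of two distributions,
\begin{equation}
\label{eq:multilinear}
|F_j(h_1,\dots,h_j)|\le\big(4e^3k'^2/j^2\big)^j .
\end{equation}

Write $\pi_{\bm s}-\bar\pi=\frac1N\sum_ih_i$. Here $h_i$ is the uniform distribution on the two items that share $a_i$, minus the uniform distribution on all $2B$ items with index $i$. Given $\bm a$, the $h_i$ are independent. They have mean zero, because each single share is uniform. Expand
\[
\E F_j(\pi_{\bm s}-\bar\pi,\dots,\pi_{\bm s}-\bar\pi)=N^{-j}\sum_{i_1,\dots,i_j}\E F_j(h_{i_1},\dots,h_{i_j}).
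\]
For $j\le k$, each term involves at most $k$ coordinates of $\bm a$, so it is the same under $\mathcal D_0$ and $\mathcal D_1$.

For $j>k$, every term in which some index occurs exactly once vanishes. The remaining sequences take at most $j/2$ distinct values. For $j\le2N$, their proportion is at most
\[
N^{-j}\binom N{\lfloor j/2\rfloor}\Big(\frac j2\Big)^j\le\Big(\frac{ej}{2N}\Big)^{j/2},
\]
and the final bound is trivial for $j>2N$. With \eqref{eq:multilinear}, the order-$j$ contribution under either law has absolute value at most
\[
\Big(\frac{100\,k'^2}{j^{3/2}N^{1/2}}\Big)^j\le\eta^j .
\]
Summing over $j>k$ gives $|\E_{\Pi_0^\circ}F-\E_{\Pi_1^\circ}F|\le4\eta$.

By the Hahn--Banach and Riesz theorems, this linear functional on polynomials of degree at most $k'$ is represented by a signed measure $\tau^+-\tau^-$ on the simplex, of norm at most $4\eta$. Taking $F=1$ shows that $\tau^+$ and $\tau^-$ have a common mass $\vartheta\le2\eta$. The laws $\Pi_0=(\Pi_0^\circ+\tau^-)/(1+\vartheta)$ and $\Pi_1=(\Pi_1^\circ+\tau^+)/(1+\vartheta)$ have the required properties. \hfill$\square$

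\subsection{Proof of Lemma \ref{lem:decode}}

Both assertions are properties of $\pi$ alone. It therefore suffices to prove them for $\pi=\pi_{\bm s^{H-1}}$ in the ideal process.

Consider a round $t\le H-2$. Call a position \emph{missed} if no packet carries it. Each position is missed with probability at most $\exp(-E_t/(2N_t))\le B^{-1/2}$. Say that a packet \emph{collides} if it shares a node with another packet at some stage $1\le j\le D-1$. At stage $j$, at most $E_t/B^{D-j}$ other packets have the same residue, and each has the same first $j$ digits with probability $B^{-j}$. A packet thus collides with probability at most $DE_t/B^D=B^{-1+o(1)}$.

By Markov's inequality, with probability $1-o(1)$ all rounds together have at most $N_0/4$ missed positions and at most $N_0B^{-1/2}/D$ colliding packets. We work on this event.

\medskip
\textbf{Case $\beta=1$.} Each coordinate of $\bm a^{t+1}$ is a digit of one packet. Each packet carries one position, and each position belongs to one coordinate of $\bm a^t$. Following these links assigns every coordinate, position and packet to a unique \emph{root} $i\in[N_0]$. Call a root \emph{clean} if it owns no missed position and no colliding packet. For large $B$, at least $N_0/2$ roots are clean.

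For a clean root $i$, we can derive $[a^0_i=1]$ from the true facts. Indeed, the true value of each coordinate follows from its two shares by an addition rule. Each share in a round $t\le H-2$ follows, by routing rules, from the digits of a packet that carries it. Each share in the last round is a true fact.

Unfold this derivation into a binary tree, and append the goal for $i$. Every path contains at most $H(D+1)$ rules, so the tree has at most $C_1$ clauses, counted with multiplicity. In the sum of their linear forms, every $w_X$ cancels. The tree has one more fact than it has rules, so the sum equals $w_*$. Some clause of the tree therefore has $\psi_c(\bm w)_+\ge(w_*)_+/C_1$.

The trees of different clean roots have no clause in common. A goal, an addition rule or a fact identifies its root directly. A routing rule identifies a node at a stage $j\le D-1$, and a non-colliding packet is alone at each such node that it visits. Summing over the clean roots proves (\textit{i}).

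\medskip
\textbf{Case $\beta=0$.} Set $w_*=1$. Set to one the symbol and share variables that state true values. For each non-colliding packet, also set to one the variables that state its remaining digits at its nodes of stages $1,\dots,D-1$. Set all other variables to zero. The number of ones is $B^{D-1+o(1)}\le B^D$.

For this assignment, $\psi_c(\bm w)_+$ is one if the clause $c$ is violated, and zero otherwise. All goals, addition rules and true facts are satisfied. If both premises of a routing rule hold, they describe a single packet. The conclusion then holds too, unless the rule is at stage $0$ and the packet collides. Each colliding packet violates at most $D$ rules. Hence $\Phi_\pi(\bm w)\le N_0B^{-1/2}$, which proves (\textit{ii}). \hfill$\square$

\end{document}
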